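# Faster and Tighter Approximation Algorithms for Directed Steiner Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Directed Steiner tree problem asks for a cheapest subgraph of an $n$-vertex digraph in which a root reaches $k$ given terminals. Charikar et al. obtained a ratio of $O(k^{1/i})$ in time $O(n^ik^{2i})$ for every fixed $i\ge2$, and the best time bound since then has been $n^{i+O(1)}$. We give a Las Vegas algorithm with the same ratio and expected running time $\tilde O\big(n^3+k^3(n/\sqrt k)^{i-1}\big)$. This lowers the coefficient of $i$ in the exponent whenever $k=n^{\Omega(1)}$. In particular, for every fixed $0<\epsilon<1$, every instance has an $O(n^\epsilon)$-approximation in expected time $O(n^{1/(2\epsilon)+3})$. The previous bound was $n^{1/\epsilon+O(1)}$.

In the Directed Generalized Steiner network problem, $k$ ordered pairs of vertices are to be connected. We give a deterministic polynomial time $O(\sqrt k)$-approximation. The best previous ratio in terms of $k$ was $O(k^{1/2+\epsilon})$. By a known lower bound, our ratio is optimal up to a constant factor under the Strongish Planted Clique Hypothesis.

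## 1 Introduction

An instance of the Directed Steiner tree problem consists of a digraph $G=(V,E)$ on $n$ vertices with nonnegative edge costs, a root $r$, and a set $X$ of $k$ terminals. We seek a subgraph of minimum cost that contains a path from $r$ to every terminal.

Zelikovsky [14] gave an $O(k^\epsilon)$-approximation for acyclic graphs. Charikar, Chekuri, Cheung, Dai, Goel, Guha and Li [4] handled all digraphs with their recursive greedy algorithm, which runs in time $O(n^ik^{2i})$ at recursion depth $i$. They state its ratio as $i(i-1)k^{1/i}$. With the corrected height reduction lemma [11] this becomes $O(i^3k^{1/i})$. Hsieh, Wu and Tsai [12] reduced the main term of the running time to $n^ik^i$. Hajiaghayi and Yun [10] reached time $n^{i+O(1)}$, and Belgi and Nutov [2] improved the ratio to $O(i^2k^{1/i})$ within that time. In quasi-polynomial time a ratio of $O(\log^2k/\log\log k)$ is possible [8, 9].

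Some tradeoff of this kind appears unavoidable. A deterministic polynomial time $n^{o(1)}$-approximation, with a computable rate of convergence in the exponent, would imply FPT = W[1] [10]. See [2] for further and concurrent lower bounds. What remains is to determine how fast the exponent must grow with $i$. All the bounds for ratio $k^{1/i}$ listed above pay at least a factor of $n$ for each level.

In this paper we pay an average of $n/\sqrt k$ per level. For $2\le i\le\log k/\log\log k$ we obtain a ratio of $O(i^3k^{1/i})$ in expected time
$$O(n^3)+k^3\,(n/\sqrt k)^{\,i-1}(\log n)^{O(i^2)}.$$
The algorithm is randomized, unlike those of [2, 4, 10], but the ratio holds on every run. For fixed $i$ and $k=n^a$, the exponent of $n$ falls from $i+O(1)$ to $(1-a/2)i+O(1)$. If the ratio is measured in terms of $n$, the leading term of the exponent is halved on all instances. Equivalently, a given large polynomial running time now yields roughly the square root of the previous ratio.

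We also treat the Directed Generalized Steiner network problem, now often called Directed Steiner Forest. Here we are given $k$ ordered pairs, and the subgraph must contain a path for each pair. Charikar et al. [4] obtained a ratio of $O(k^{2/3}\log^{1/3}k)$. Chekuri, Even, Gupta and Segev [5] improved it to $O(k^{1/2+\epsilon})$ for fixed $\epsilon>0$, and Feldman, Kortsarz and Nutov [7] gave a greedy algorithm with that ratio. In terms of $n$, a ratio of $O(n^{2/3+\epsilon})$ is known [3]. Manurangsi, Rubinstein and Schramm [13] showed that a ratio of $o(\sqrt k)$ is impossible under the Strongish Planted Clique Hypothesis. We close the gap in terms of $k$ with a deterministic polynomial time $O(\sqrt k)$-approximation.

Section 2 fixes notation and collects three tools. Section 3 treats the tree problem and Section 4 the network problem; these two sections are independent. Section 5 lists some consequences.

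## 2 Preliminaries

Logarithms are to base 2, $(x)_+=\max(x,0)$, and running times count arithmetic operations. Instances are assumed feasible, and OPT denotes the optimum cost. We write $c(u,v)$ for the distance from $u$ to $v$ in $G$. All distances are computed once, in time $O(n^3)$.

We represent demands by *tokens*. Each token is located at a vertex, and several tokens may share a location.

**Definition 1** *A* tree *is a rooted tree whose nodes are labelled by vertices, with repetitions allowed. An edge from a node labelled $u$ to a child labelled $v$ costs $c(u,v)$. A leaf may carry one token located at its label, and no token is carried twice. The tree $T$* serves *the set $Q(T)$ of tokens that it carries. Its cost is $c(T)$ and its* density *is $c(T)/|Q(T)|$. The* depth *of a token is the cost of the path from the root to its leaf. In an $l$-level tree every path from the root has at most $l$ edges.*

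Replacing edges by shortest paths turns a tree into a subgraph of $G$ of no greater cost, in which the root reaches every token served.

Parts (a) and (b) of the first lemma are forms of the height reduction of [11, 14]. Part (b) uses the fact that height reduction is cheaper when root paths are short, which is also exploited in [2, Theorem 6].

**Lemma 1** *Let $T$ be a tree serving $p\ge1$ tokens, each of depth at most $L$, and let $D,m,i$ be positive integers. The same tokens can be served from the same root in each of the following ways.*

*(a) If $p=D^i$, by a complete $D$-ary tree of height $i$ and cost at most $2iD\,c(T)$.*

*(b) By a 4-level tree of cost at most $7D\,c(T)+pL/D^3$.*

*(c) By trees that serve disjoint sets of at most $m$ tokens each and have total cost at most $2c(T)+\frac1m\sum_{t}\mathrm{depth}(t)$.*

**Proof:** List the tokens in depth-first order, so that the tokens below any edge form an interval. For $l\ge0$, cut the list into consecutive *$l$-blocks* of $D^l$ tokens, the last possibly shorter. Create a node for every block, with the label of the lowest common ancestor of its tokens. Make each $(l-1)$-block $J'$ a child of the $l$-block $J$ that contains it.

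The new edge from $J$ to $J'$ costs no more than the corresponding path of $T$. That path uses an edge $e$ only if all of $J'$, but not all of $J$, lies below $e$. At most two $l$-blocks meet an interval without being contained in it, and each has at most $D$ children. So each level of new edges costs at most $2D\,c(T)$.

For (a), use $i$ levels and give the unique $i$-block the label of the root of $T$. This relabelling charges $D$ times each edge of $T$ that has all tokens below it. Such edges were not charged before.

For (b), use three levels and join the root to every 3-block. Each of these at most $p/D^3+1$ edges costs at most $\min(L,c(T))$.

For (c), cut the list into blocks of $m$ tokens and take, for each block, the union of its root paths. An edge with $x$ tokens below it is used by at most $2+x/m$ blocks. Sum over the edges. ■

The second tool is the density guarantee of recursive greedy. It does not depend on height reduction.

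**Lemma 2 (Charikar et al. [4, Lemma 3])** *There is a deterministic polynomial time algorithm which, given a root and a set of tokens, at least one of them reachable, finds a tree whose density is at most 3 times the least density of a 4-level tree with that root.*

This is the cited lemma for $i=4$. We attach a dummy terminal for each token and try every value of the required number of terminals.

The third tool is a standard use of color-coding.

**Lemma 3** *Given a root and $k$ tokens in a digraph on $N$ vertices, a tree of least density among those serving between 1 and $m$ tokens can be found deterministically in time $2^{O(m)}\mathrm{poly}(N,k)$.*

**Proof:** Fix $j\le \min(m,k)$. By [1] we can construct, within the stated time, a family of colorings of the tokens with $j$ colors such that every set of $j$ tokens receives distinct colors under some member. For each coloring, add one sink per color, with zero cost edges from the locations of the tokens of that color. Connect the root to these $j$ sinks optimally by the Dreyfus–Wagner dynamic program [6], which applies to digraphs and takes time $3^j\mathrm{poly}(N,k)$. The best result is a cheapest tree serving exactly $j$ tokens. Try all $j$. ■

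## 3 Directed Steiner Tree

We begin with the idea. By Lemma 1(a) we may compete against a complete $D$-ary tree of height $i$, where $D\approx k^{1/i}$. To build a subtree at a vertex $v$, recursive greedy repeatedly chooses a child subtree and deletes the terminals that it serves. Different vertices delete different terminals, so each vertex needs its own recursive calls. This is where the factor of $n$ per level comes from.

However, a vertex at height $l$ deletes only about $D^l$ of the $D^i$ terminals. A *batch* of nearly $D^{i-l}$ vertices can therefore delete from one common pool and leave most of it intact. All members of the batch can then use the same recursive calls. Over all heights this saves a factor of about $D\cdot D^2\cdots D^{i-2}\approx k^{i/2}$.

The difficulty is that a vertex may lose exactly the terminals it needs to the other members of its batch. Each batch deletes few terminals, but the deleted sets differ between batches, and together they may contain everything. We therefore put every vertex in several random batches and average. We show that, for half of the vertices, the average loss splits into a small part common to all of them and a small private part. This holds however the deleted sets depend on the batches. We then repeat on the other half.

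Fix $i\ge2$ and set
$$\gamma=28i,\qquad R=\lceil4\gamma\log n\rceil,\qquad C=24\gamma^2,\qquad\Lambda=2C(\log n+2).$$
Let $D$ be a positive multiple of $\gamma$, and let $Q$ be a set of $K=D^i$ tokens. For $1\le l\le i$ put
$$q_l=D^l/\gamma,\qquad z_l=K\Lambda^{l-i},\qquad\delta_l=7(l-1)/\gamma .$$

The *profit* of a tree is $\pi(T)=|Q(T)|-c(T)$. The unit of cost will be chosen later. A *full $l$-tree* is a complete $D$-ary tree of height $l$ and finite cost with a token of $Q$ on every leaf. A *discount* is a function $y:Q\to[0,1]$, and $\|y\|=\sum_ty(t)$. Operations on functions are pointwise.

**Definition 2** *For a full $l$-tree $I$, a set $U\subseteq Q$ and a discount $y$, let*
$$P(I,U,y)=\sum_{t\in Q(I)\cap U}\big(1-y(t)\big)-\gamma\,c(I).$$
*A tree $T$ rooted at $v$ is $(l,U,y,\delta)$-good if $Q(T)\subseteq U$, $|Q(T)|\le q_l$, and every full $l$-tree $I$ rooted at $v$ satisfies*
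$$\gamma\,\pi(T)\ \ge\ P(I,U,y)-\delta D^l .$$

The discount records the tokens for which the algorithm is not held responsible. Since $P$ is affine in $y$, guarantees with different discounts can be averaged.

To *draw batches* from a set $W\subseteq V$ with parameter $B$, choose $R$ independent uniformly random maps from $W$ to $\{1,\dots,B\}$. The batches are the $RB$ preimages, indexed by map and value. Some may be empty, and each vertex of $W$ lies in exactly $R$ of them.

The algorithm consists of the two procedures in Figures 1 and 2. Procedure $A_l(U)$ returns a tree for every vertex of $G$, together with a single discount.

---

1. $U_1\leftarrow U$. For each $v\in g$, let $T_v$ be a single node labelled $v$.
2. **For** $s=1,\dots,D$:
   - Call $A_{l-1}(U_s)$ to get trees $(S_w)_{w\in V}$ and a discount $y_s$.
   - For each $v\in g$, choose $w$ maximizing $\pi(S_w)-c(v,w)$, and attach a copy of $S_w$ below the root of $T_v$.
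   - $U_{s+1}\leftarrow U\setminus\bigcup_{v\in g}Q(T_v)$.
3. **Return** $(T_v)_{v\in g}$ and $y_g=\frac1D\sum_{s=1}^D\max(y_s,\mathbf 1_{U\setminus U_s})$.

**Figure 1:** Procedure $\mathrm{Batch}_l(g,U)$, for $2\le l\le i$ and $g\subseteq V$

---

1. **If** $l=1$: for each $v$, let $T_v$ be a most profitable star from $v$ to at most $q_1$ tokens of $U$. **Return** these stars and $y=0$.
2. $W\leftarrow V$; $y\leftarrow0$.
3. **While** $|W|q_l>z_{l-1}$:
   - Draw batches from $W$ with $B=\lceil|W|q_l/z_{l-1}\rceil$. Run $\mathrm{Batch}_l(g,U)$ for each batch $g$.
   - $\mu\leftarrow\frac1{RB}\sum_gy_g$.
   - For $v\in W$, put $\bar y_v\leftarrow\frac1R\sum_{g\ni v}y_g$ and $\eta_v\leftarrow(\bar y_v-1/\gamma-C\mu)_+$.
   - $F\leftarrow\{v\in W:\|\eta_v\|\le6q_l\}$.
   - **If** $|F|\ge|W|/2$, the iteration *succeeds*. In that case, for each $v\in F$, let $T_v$ be the most profitable of its $R$ trees, and set $W\leftarrow W\setminus F$ and $y\leftarrow\max(y,\min(1,C\mu))$.
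4. Run $\mathrm{Batch}_l(W,U)$ to get the remaining trees, and set $y\leftarrow\max(y,y_W)$.
5. **Return** $(T_v)_{v\in V}$ and $y$.

**Figure 2:** Procedure $A_l(U)$, for $1\le l\le i-1$

---

We first establish the property of random batches that we need. It follows from the familiar lossless expansion of random bipartite graphs.

**Lemma 4** *Let $n\ge2$, and draw batches from $W\subseteq V$ with any parameter $B\ge1$. With probability at least $1/2$, every function $f$ from the batches to $[0,1]$, with mean $\bar f$, satisfies*
$$\sum_{v\in W}\Big(\frac1R\sum_{g\ni v}f(g)-\frac1\gamma-C\bar f\Big)_+\ \le\ \frac1R\sum_gf(g).\tag{1}$$

**Proof:** Let $a=\lfloor B/(12\gamma)\rfloor+1$, and consider $Z\subseteq W$ with $|Z|=s\le a$. Expose the $Rs$ memberships of its vertices one at a time. Call a membership a *collision* if its batch already contains a vertex of $Z$. Given the past, a collision has probability at most $(s-1)/B\le1/(12\gamma)$. Hence the probability of at least $x=\lceil Rs/(2\gamma)\rceil$ collisions is at most
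$$\binom{Rs}{x}(12\gamma)^{-x}\le(e/6)^x\le n^{-2s}.$$
A singleton has no collisions, and $\sum_{s\ge2}n^sn^{-2s}\le1/2$. So with probability at least $1/2$, every $Z$ with $|Z|\le a$ has at most $R|Z|/(2\gamma)$ collisions. Assume this event. Then for any such $Z$ and any set $\Gamma$ of batches, the number $e(Z,\Gamma)$ of memberships of vertices of $Z$ in batches of $\Gamma$ satisfies
$$e(Z,\Gamma)\le|\Gamma|+R|Z|/(2\gamma).\tag{2}$$

The left side of (1) is convex in $f$ and the right side is linear. It therefore suffices to consider the indicator of a set $\Gamma$. Let $Z$ be the set of vertices whose term in (1) is positive. We may assume that $Z\neq\emptyset$. Then $C\bar f<1$, so
$$|\Gamma|<RB/(24\gamma^2)<Ra/(2\gamma).$$
Each vertex of $Z$ lies in more than $R/\gamma$ batches of $\Gamma$. A subset of $Z$ of size $a$ would thus violate (2). Hence $|Z|<a$, and by (2) the left side of (1) is at most $e(Z,\Gamma)/R-|Z|/\gamma\le|\Gamma|/R$. ■

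Say that $A_l$ is *correct* if, for every $U$, any output of $A_l(U)$ has $\|y\|\le z_l$ and consists of $(l,U,y,\delta_l)$-good trees.

**Lemma 5** *If $A_{l-1}$ is correct, then the trees returned by $\mathrm{Batch}_l(g,U)$ are $(l,U,y_g,\delta_{l-1})$-good, and $\|y_g\|\le z_{l-1}+|g|q_l$.*

**Proof:** The subtrees attached to one vertex $v$ in different rounds serve disjoint subsets of $U$, each of size at most $q_{l-1}$. Thus $|Q(T_v)|\le q_l$ and $|U\setminus U_s|\le|g|q_l$. This gives the bound on $\|y_g\|$.

Let $I$ be a full $l$-tree rooted at $v$, and let its child subtrees $I_1,\dots,I_D$ be rooted at $w_1,\dots,w_D$. Let $\beta_s$ be the increase in $\pi(T_v)$ in round $s$. The chosen vertex is at least as good as the average of the $w_j$, so
$$\gamma\beta_s\ \ge\ \frac1D\sum_{j=1}^D\Big(P(I_j,U_s,y_s)-\delta_{l-1}D^{l-1}-\gamma c(v,w_j)\Big)=\frac1D\Big(P(I,U_s,y_s)-\delta_{l-1}D^l\Big).$$
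Now $P(I,U_s,y_s)=P\big(I,U,\max(y_s,\mathbf 1_{U\setminus U_s})\big)$. Summing over the $D$ rounds gives $\gamma\pi(T_v)\ge P(I,U,y_g)-\delta_{l-1}D^l$. ■

**Lemma 6** *For $1\le l\le i-1$, procedure $A_l$ is correct. Given the past, each iteration of its loop succeeds with probability at least $1/2$.*

**Proof:** We use induction on $l$. Let $l=1$, and let $I$ be a full 1-tree rooted at $v$. The set $Q(I)\cap U$ splits into $\gamma$ groups of at most $q_1$ tokens, and $T_v$ is at least as profitable as the star on any group. Hence
$$\gamma\pi(T_v)\ge|Q(I)\cap U|-c(I)\ge P(I,U,0).$$

Let $l\ge2$. In an iteration of the loop we have $|W|q_l\le Bz_{l-1}\le2|W|q_l$. By Lemma 5,
$$\frac1R\sum_g\|y_g\|\ \le\ Bz_{l-1}+|W|q_l\ \le\ \min\big(3|W|q_l,\ 2Bz_{l-1}\big).\tag{3}$$

Suppose the event of Lemma 4 occurs. It covers all functions $f$ at once, so we may apply (1) to $f(g)=y_g(t)$ for each token $t$. Summing over $t$ and using (3) gives $\sum_{v\in W}\|\eta_v\|\le3|W|q_l$. By Markov's inequality the iteration succeeds.

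Inequality (3) also gives $\|\mu\|\le2z_{l-1}$. At most $\log n+1$ iterations succeed, and in step 4 we have $\|y_W\|\le2z_{l-1}$. So the final discount satisfies
$$\|y\|\le2C(\log n+1)z_{l-1}+2z_{l-1}\le\Lambda z_{l-1}=z_l .$$

The trees found in step 4 are good by Lemma 5, because increasing $y$ or $\delta$ preserves goodness. Consider a vertex $v$ that leaves $W$ in a successful iteration, and a full $l$-tree $I$ rooted at $v$. Averaging Lemma 5 over the $R$ batches containing $v$ gives
$$\gamma\pi(T_v)\ge P(I,U,\bar y_v)-\delta_{l-1}D^l .$$
We have $\bar y_v\le y+1/\gamma+\eta_v$ at every token. Where $C\mu\ge1$ this holds because $y=1$, and elsewhere it follows from $y\ge C\mu$ and the definition of $\eta_v$. Since $I$ has $D^l$ tokens and $\|\eta_v\|\le6D^l/\gamma$,
$$P(I,U,\bar y_v)\ge P(I,U,y)-7D^l/\gamma .$$
As $\delta_l=\delta_{l-1}+7/\gamma$, the tree $T_v$ is $(l,U,y,\delta_l)$-good. ■

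**Lemma 7** *Suppose that $n\ge4$, $i\le\log n$ and $K\le29^in$. Then $\mathrm{Batch}_i(\{r\},Q)$ runs in expected time*
$$n^{i-1}D^{(7i-i^2-4)/2}(\log n)^{O(i^2)}.$$

**Proof:** Write $\lesssim$ for inequality up to a factor $(\log n)^{O(i)}$. Each of $\gamma$, $R$ and $\Lambda$ is $(\log n)^{O(1)}$. Let $t_l$ be the maximum over $U$ of the expected time of $A_l(U)$. A best star is found by selecting nearest tokens, so $t_1=O(nK)$.

Let $l\ge2$ and $M_l=n/D^{i-l}$. Then $nq_l/z_{l-1}\lesssim M_l$, and the assumption on $K$ gives $1\lesssim M_l$. By Lemma 6 the loop of $A_l$ has $O(\log n)$ iterations in expectation. Each iteration, and also step 4, runs $\lesssim M_l$ batches whose sizes sum to at most $Rn$.

A batch makes $D$ recursive calls and spends $O(K)$ time per call on sets and discounts. It spends a further $O(nD+K)$ time per member to choose and copy subtrees. Computing $\bar y_v$ and $\eta_v$ takes $O(RK)$ time per vertex. Hence
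$$t_l\ \lesssim\ DM_l\,(t_{l-1}+K)+n^2D+nK.$$

Put $\tau_1=nK$ and $\tau_l=DM_l\tau_{l-1}$. Since $\tau_2=n^2D^3$ and $\tau_{l-1}\lesssim\tau_l$, induction gives $t_l\le\tau_l(\log n)^{O(il)}$. The top batch makes $D$ calls to $A_{i-1}$, and
$$D\tau_{i-1}=D\cdot nD^i\prod_{l=2}^{i-1}\frac{nD}{D^{i-l}}=n^{i-1}D^{\,2i-1-(i-1)(i-2)/2}=n^{i-1}D^{(7i-i^2-4)/2}.\qquad■$$

**Theorem 1** *Let $\max(4,|X|)\le k\le n$, and let $i$ be an integer with $2\le i\le\log k/\log\log k$. There is a Las Vegas algorithm for the Directed Steiner tree problem with approximation ratio $O(i^3k^{1/i})$ and expected running time*
$$O(n^3)+k^3\,(n/\sqrt k)^{\,i-1}(\log n)^{O(i^2)}.$$

**Proof:** The assumption on $i$ gives $i\le\log k\le k^{1/i}$. The algorithm works in phases. Suppose that $k'\ge1$ terminals are still unconnected, and let $\mathrm{OPT}'\le\mathrm{OPT}$ be the optimum for them. Let $\Delta$ be their largest distance from $r$, so that $\Delta\le\mathrm{OPT}'\le k\Delta$. If $\Delta=0$ we finish at no cost.

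Otherwise let $D$ be the least multiple of $\gamma$ with
$$D\ge\max\big((k')^{1/i},\ k^{1/i}/\log k\big).$$
Then $D\le29k^{1/i}$. Spread $K=D^i\ge k'$ tokens as evenly as possible over the unconnected terminals. Each terminal gets at most $2K/k'$ of them. For $\omega=\Delta,2\Delta,4\Delta,\dots$, measure costs in units of
$$\lambda=16\gamma iD\omega/K$$
and run $\mathrm{Batch}_i(\{r\},Q)$. Buy the first tree $T$ with $\pi(T)\ge K/(2\gamma)$, and end the phase.

We claim that the test is passed whenever $\omega\ge\mathrm{OPT}'$. Attach each token to an optimal arborescence by a leaf edge of cost zero. Lemma 1(a) then gives a full $i$-tree $I$ rooted at $r$ that serves $Q$ and has scaled cost at most $2iD\omega/\lambda=K/(8\gamma)$. By Lemmas 5 and 6, the tree $T$ is $(i,Q,y,\delta_{i-1})$-good for a discount with $\|y\|\le K/\Lambda+K/\gamma\le K/8$. Since $\delta_{i-1}\le1/4$,
$$\gamma\pi(T)\ge K-K/8-K/8-K/4=K/2,$$
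which proves the claim. So the phase ends after $O(\log k)$ runs, with $\omega\le2\,\mathrm{OPT}$.

The tree that we buy serves at least $K/(2\gamma)$ tokens, and hence reaches at least $k'/(4\gamma)$ new terminals. Its profit is positive, so its scaled cost is at most $|Q(T)|\le K/\gamma$. Its true cost is therefore at most $16iD\omega\le32iD\cdot\mathrm{OPT}$.

After $s$ phases we have $k'\le ke^{-s/(4\gamma)}$, so there are $O(\gamma\log k)$ phases. The values of $D$ in these phases sum to at most
$$\sum_s\Big(k^{1/i}e^{-s/(4\gamma i)}+\frac{k^{1/i}}{\log k}+\gamma\Big)=O\big(\gamma ik^{1/i}+\gamma^2\log k\big)=O(i^2k^{1/i}).$$
This proves the ratio.

In every phase, $D$ is within a factor $O(\log n)$ of $k^{1/i}$, and $K\le29^in$. By Lemma 7 each run takes expected time at most $n^{i-1}k^{(7-i)/2}(\log n)^{O(i^2)}$. There are $O(i\log^2k)$ runs in all, and the time bound follows. ■

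For fixed $i$, the conditions of the theorem exclude only a bounded range of $k$, and such instances can be solved exactly [6]. For fixed $i$ the leading factor $i^3$ is also immaterial. Using $i+1$ levels gives a ratio of $o(k^{1/i})$ and adds only a constant to the exponent of $n$.

**Theorem 2** *For every fixed $0<\epsilon<1$, the Directed Steiner tree problem has a Las Vegas $O(n^\epsilon)$-approximation with expected time $O(n^{1/(2\epsilon)+3})$. For every fixed $0<\alpha<1$, it has a Las Vegas $O\big(2^{(\log n)^\alpha}\big)$-approximation with expected time $n^{(1/2+o(1))(\log n)^{1-\alpha}}$.*

**Proof:** Take $k=n$ in Theorem 1, so that the time is $n^{(i+5)/2}(\log n)^{O(i^2)}$. For the first claim use $i=\lceil1/\epsilon\rceil<1/\epsilon+1$. For the second use
$$i=\big\lceil\log n/\big((\log n)^\alpha-3\log\log n\big)\big\rceil .$$
For large $n$ this gives $i^3n^{1/i}\le2^{(\log n)^\alpha}$ and $(\log n)^{O(i^2)}=n^{o(i)}$. ■

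## 4 Directed Generalized Steiner Network Problem

Now $X$ is a set of $k$ ordered pairs $(u_j,v_j)$, and we seek a cheapest subgraph with a path from $u_j$ to $v_j$ for every $j$. The *density* of a subgraph is its cost divided by the number of pairs that it connects.

Until Theorem 3, assume that costs are scaled so that some feasible subgraph $H$ has $c(H)\le\sqrt k$. Our aim is to find a subgraph of constant density. Let $m=\lfloor\log k\rfloor+1$, so that $k<2^m$ and $m\le2\sqrt k$. Write $d_H$ for distance in $H$. A pair is *long* if $d_H(u_j,v_j)\ge m^2$, and *short* otherwise.

If most pairs are long, we use *junction trees* as in [5], that is, an in-tree and an out-tree with a common root. We show that four levels already give density $O(1/m)$, so we can afford to lose a factor of $m$ in the search. If most pairs are short, we nest the *bunches* of [4] inside one another. The resulting structure breaks into pieces that are small enough to be optimized exactly.

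We start with long pairs. Each pair acts as a token, located at $v_j$ in $G$ and at $u_j$ in the reversed graph $G^{\rm rev}$.

**Lemma 8** *Suppose that at least $k/2$ pairs are long. Then there are a vertex $r$ and a nonempty set $S$ of pairs such that, in each of $G$ and $G^{\rm rev}$, some 4-level tree rooted at $r$ serves $S$ at cost at most $32|S|/m$.*

**Proof:** Since $\sum_{s\ge0}k/2^{s+2}=k/2$, there is an $s\ge0$ such that at least $k/2^{s+2}$ pairs have $d_H(u_j,v_j)\in[4^sm^2,4^{s+1}m^2)$. Choose a shortest path in $H$ for each of them. These paths have total cost at least $2^{s-2}m^2k$. As $c(H)\le\sqrt k$, some edge lies on $p\ge2^{s-2}m^2\sqrt k$ of them. Let $r$ be its tail, and let $S$ be the set of these $p$ pairs.

A shortest path tree in $H$ from $r$ to the vertices $v_j$ of $S$ has cost at most $\sqrt k$, and its depths are at most $4^{s+1}m^2$. Apply Lemma 1(b) with $D=2^sm$. The resulting tree costs at most
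$$7\cdot2^sm\sqrt k+\frac{p\,4^{s+1}m^2}{8^sm^3}\ \le\ \frac{28p}m+\frac{4p}m .$$
The same argument applies in $G^{\rm rev}$. ■

We must find an in-tree and an out-tree that serve the same pairs. Figure 3 does this by repeatedly discarding the pairs that are expensive on either side.

---

1. $Y\leftarrow X$.
2. **While** $Y\ne\emptyset$:
   - Set $Y^+\leftarrow\emptyset$. Apply Lemma 2 in $G$ to the root $r$ and the tokens $Y\setminus Y^+$. If it gives a tree of density at most 200, keep the tree, add its tokens to $Y^+$, and apply the lemma again. Otherwise stop.
   - Obtain $Y^-$ in the same way in $G^{\rm rev}$.
   - **If** $|Y^+\cap Y^-|\ge|Y|/2$, **return** the union of the trees kept in this iteration, as a subgraph of $G$.
   - Otherwise discard these trees and set $Y\leftarrow Y^+\cap Y^-$.
3. Report failure.

**Figure 3:** Algorithm $\mathrm{Long}(r)$

---

**Lemma 9** *Algorithm $\mathrm{Long}(r)$ runs in polynomial time. If at least $k/2$ pairs are long, then for some $r$ it returns a subgraph of density at most 800.*

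**Proof:** An iteration that does not return removes more than half of $Y$, so there are at most $m$ iterations. A returned subgraph costs at most $400|Y|$ and connects at least $|Y|/2$ pairs through $r$. It remains to exclude failure for the vertex $r$ of Lemma 8.

Let $S$ be the set of that lemma and let $p=|S|$. Suppose that $x\ge1$ pairs of $S\cap Y$ are missing from $Y^+$ when its construction stops. With respect to these tokens, the tree of Lemma 8 has density at most $32p/(mx)$. Lemma 2 therefore gives $200<96p/(mx)$, so $x<p/(2m)$. The same holds for $Y^-$. Thus each iteration removes fewer than $p/m$ members of $S$ from $Y$, and $m$ iterations cannot make $Y$ empty. ■

We turn to short pairs. The *pair graph* $G^{(2)}$ has vertex set $V\times V$. It has an edge from $(a,b)$ to $(a',b')$ of cost $c(a',a)+c(b,b')$ whenever this sum is finite. The pair $(u_j,v_j)$ is now a token located at the vertex $(u_j,v_j)$.

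A tree of $G^{(2)}$ rooted at $(a,b)$ expands into a subgraph of $G$ of no greater cost. For each pair served, this subgraph has paths from $u_j$ to $a$ and from $b$ to $v_j$. Adding a shortest path from $a$ to $b$, the *trunk*, connects all these pairs. A one-level tree with its trunk is exactly a bunch of [4].

**Definition 3** *A* nested bunch *consists of a vertex $(a,b)$ of $G^{(2)}$ and trees rooted there that serve disjoint sets of at most $m$ pairs each. Its cost is $c(a,b)$ plus the costs of the trees.*

**Lemma 10** *If at least $k/2$ pairs are short, then some nested bunch serves $p\ge1$ pairs at cost at most $200p$.*

**Proof:** Let $h=\lceil\log m\rceil$, so that $m\le2^h<2m\le4\sqrt k$. For every $(a,b)\in V\times V$ with $d_H(a,b)<m^2$, fix a shortest path $P_{ab}$ in $H$, empty if $a=b$. For $l=0,\dots,h$, form a set $L_l$ by including each edge $e$ of $H$ with probability $1-\exp(-2^{-l}c(e))$. All choices are independent.

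Define $\phi_l(a,b)=(a',b')$, where $a'$ is the tail of the first edge of $L_l$ on $P_{ab}$ and $b'$ is the head of the last. If there is no such edge, put $\phi_l(a,b)=(a,a)$. In both cases the image again has $d_H$-distance less than $m^2$.

Consider the edge of $G^{(2)}$ from $\phi_l(a,b)$ to $(a,b)$. Its cost is at most the sum of the costs of the longest prefix and the longest suffix of $P_{ab}$ that avoid $L_l$. Each of these has cost at least $x$ with probability at most $\exp(-2^{-l}x)$. So for every fixed $(a,b)$,
$$\mathbb E\big[\text{cost of the edge from }\phi_l(a,b)\text{ to }(a,b)\big]\le2^{l+1}.\tag{4}$$
If $a=b$, the cost is zero.

Let $N_0$ be the set of short pairs, and let $N_{l+1}=\phi_l(N_l)$ for $0\le l\le h$. Form a forest with layers $N_0,\dots,N_{h+1}$, in which the parent of a node of $N_l$ is its image under $\phi_l$. The leaves carry the short pairs and the roots form $N_{h+1}$. Notice that $N_l$ is independent of $L_l$.

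Let $\nu_l$ be the expected number of nodes $(a,b)\in N_l$ with $a\ne b$. Clearly $\nu_0\le k$. Such a node of $N_{l+1}$ is determined by two edges of $L_l$. Also $|L_l|$ is a sum of independent indicators with mean at most $2^{-l}\sqrt k$. Since $2^l\le4\sqrt k$,
$$\nu_{l+1}\le\mathbb E|L_l|^2\le4^{-l}k+2^{-l}\sqrt k\le5\cdot4^{-l}k.$$

Together with (4) and independence, this gives three bounds in expectation.

- The forest costs at most $\sum_{l=0}^h\nu_l2^{l+1}\le2k+40k\sum_{l\ge1}2^{-l}=42k$.
- The trunks of all roots cost at most $\nu_{h+1}m^2\le5k$.
- The depth of any given leaf is at most $\sum_{l=0}^h2^{l+1}<8m$.

Apply Lemma 1(c) to every tree of the forest. We obtain one nested bunch per root, and their expected total cost is at most $5k+2\cdot42k+8k=97k$. Fix an outcome of at most this cost. The nested bunches together serve at least $k/2$ pairs, so one of them costs at most 194 per pair. ■

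---

1. Start with a shortest path from $a$ to $b$, and with no pair served.
2. **While** some unserved pair is reachable from $(a,b)$ in $G^{(2)}$: use Lemma 3 to find a tree of least density that is rooted at $(a,b)$ and serves at most $m$ unserved pairs, and add its expansion.
3. **Return** the subgraph of least density seen during this process.

**Figure 4:** Algorithm $\mathrm{Short}(a,b)$, for $c(a,b)<\infty$

---

**Lemma 11** *Algorithm $\mathrm{Short}(a,b)$ runs in polynomial time. If at least $k/2$ pairs are short, then for some $(a,b)$ it returns a subgraph of density at most 400.*

**Proof:** There are at most $k$ iterations. Each takes polynomial time because $2^m\le2k$.

Take the nested bunch of Lemma 10. Let $(a,b)$ be its root and $\beta$ the total cost of its trees, so that $c(a,b)+\beta\le200p$. While the algorithm has served fewer than $p/2$ pairs, these trees contain more than $p/2$ unserved pairs. One of them then has density at most $2\beta/p$ with respect to the unserved pairs, and so does the tree that the algorithm chooses. When the number of pairs served first reaches $p/2$, the density of the subgraph is at most $2c(a,b)/p+2\beta/p\le400$. ■

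**Theorem 3** *The Directed Generalized Steiner network problem with $k$ pairs has a deterministic polynomial time $O(\sqrt k)$-approximation.*

**Proof:** Suppose that $k'\ge1$ pairs remain unconnected, and let $\mathrm{OPT}'\le\mathrm{OPT}$ be the optimum for them. Let $\Delta$ be the largest $c(u_j,v_j)$ among them, so that $\Delta\le\mathrm{OPT}'\le k'\Delta$. If $\Delta=0$ we finish at no cost.

Otherwise, for $\omega=\Delta,2\Delta,\dots$, measure costs in units of $\omega/\sqrt{k'}$. Run $\mathrm{Long}$ from every root and $\mathrm{Short}$ from every $(a,b)$ on the remaining pairs. Buy the first subgraph of density at most 800.

At least half of the pairs are long or at least half are short. So by Lemmas 9 and 11, a subgraph is found whenever $\omega\ge\mathrm{OPT}'$. We therefore stop with $\omega\le2\,\mathrm{OPT}$, and pay at most $1600\,\mathrm{OPT}/\sqrt{k'}$ for each newly connected pair. Repeating until no pair remains costs at most
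$$1600\,\mathrm{OPT}\sum_{j=1}^kj^{-1/2}\le3200\sqrt k\cdot\mathrm{OPT}.\qquad■$$

**Remark 1** *The Strongish Planted Clique Hypothesis states that, for some constant $0<\delta<1/2$, no $n^{o(\log n)}$ time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $\lceil n^\delta\rceil$. Under this hypothesis, no algorithm achieves a ratio of $o(\sqrt k)$ in time $f(k)\,\mathrm{poly}(n)$, for any function $f$ [13, Corollary 14]. Theorem 3 is then optimal up to its constant factor.*

## 5 Related Problems

Standard reductions, most of them described in [4, Section 5], carry our bounds over to other problems.

**The Group Steiner Tree Problem:** Add one terminal for each of the $k$ groups, with zero cost edges from the members of the group. Theorem 1 then applies to the directed version of the problem, with $n+k$ in place of $n$. Similarly, suppose that each of $k$ demands asks for a path from one given vertex set to another. Adding a source and a sink for each demand gives an $O(\sqrt k)$-approximation by Theorem 3.

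**Node Weighted Variants:** Split every vertex into an entry and an exit, joined by an edge that carries its weight. Theorems 1 and 3 then apply with $2n$ in place of $n$.

**The Strongly Connected Steiner Subgraph Problem:** Choose one terminal as the root, and take the union of a Steiner out-tree and a Steiner in-tree. This doubles the ratio and the running time of Theorem 1.

## 6 Conclusions

For the Directed Steiner tree problem, the coefficient of $i$ in the exponent of $n$ can be made smaller than one when $k=n^{\Omega(1)}$. Our method does not lower it when $k=n^{o(1)}$, since the batches are then too small. We do not know whether it can be lowered in that range, or whether the constant $1/2$ in Theorem 2 is best possible. Randomness is used only in Lemma 4, and a deterministic algorithm with the same running time would be of interest.

For the generalized problem, the dependence on $k$ is settled under the hypothesis of Remark 1. Our proof is for the case in which all pairs must be connected. It does not cover the version studied in [4, 7], where any $k$ pairs out of a larger set may be chosen.
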